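# Observation-Weighted Penalized Ensemble Kalman Filters and the Minimax Error of the Kalman Gain

Claude

*Autonomous unpublished manuscript*

## Abstract

An ensemble Kalman filter must estimate its gain from an ensemble of size $n$ that is usually far smaller than the state dimension $p$. The penalized filter of Hou, Lawrence and Hero uses sparsity of the inverse forecast covariance. Its gain has a sum of squared errors of order $s\log(p)/n$, where $s$ counts the nonzero entries of that inverse. We find the best possible order. With $r$ observations, at most $d$ significant entries per column, and largest forecast eigenvalue at most $\Lambda$, it is

$$\min\Big\{p,\ \Lambda r,\ \Lambda\,\min\big\{r\Lambda^2d^2,\ \sqrt{r\Lambda ds},\ s\big\}\frac{\log p}{n}\Big\}.$$

This order is attained by a filter whose penalty is weighted by the influence of the observations. The filter solves polynomially many convex programs and does not need to know $d$ or $s$. Its guarantee requires four moments, but no incoherence, minimum signal strength, bounded condition number or minimum ensemble size. A lower bound matches it up to a constant for approximately sparse models, and up to a factor $\log p$ for exactly sparse ones. We also show that the original penalized filter can be worse by a factor $\sqrt d$.

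## 1 Introduction

The ensemble Kalman filter (EnKF) [2] tracks a non-linear system by evolving an ensemble of states and correcting each member with a gain matrix. The gain depends on the forecast covariance, and the sample covariance is a poor estimate of it when $n\ll p$. Hou, Lawrence and Hero [1] replace it with the inverse of a graphical lasso estimate. The proof of their main theorem bounds the sum of squared errors (SSE) of the resulting gain by a multiple of $s\log(p)/n$ for sub-Gaussian ensembles, and of $sp^{3/m}/n$ for ensembles with $4m$ moments. Here $s\ge p$ includes the diagonal. They assume incoherence, bounded eigenvalues and row sums, a lower bound on the nonzero entries, and $n\gtrsim d^2\log p$ in the sub-Gaussian case.

That bound is the cost of estimating the whole inverse covariance. It does not involve the number of observations, and it does not tend to zero when $n\le p$. In this paper we ask how accurately the gain itself can be estimated.

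### Related Work

For well-conditioned models, a sparse inverse covariance can be estimated with squared error of order $s\log(p)/n$ in the Frobenius norm [3, 4] and $d^2\log(p)/n$ in the spectral norm [5, 6, 7]. Versions for four moments are given in [8]. Substituting these estimates into the gain gives

$$\mathrm{SSE}\lesssim\min\{rd^2,\ s\}\,\frac{\log p}{n}.\tag{1}$$

To our knowledge, (1) is the best bound that the literature provides for this model. The lower bounds in those papers do not transfer to the gain, since the observation operator is known and involves only $r$ directions.

Recent EnKF theory also controls the gain through a norm of the covariance error. It assumes low effective dimension, or a sparse or banded covariance [9, 10]. Time-uniform results for localized filters on linear systems appear in [11]. Filters with a prescribed sparsity pattern in the inverse are developed in [12, 13]. The idea of fitting an inverse covariance to its later use appears in [14], where a chosen linear function of it is penalized. None of these papers gives a minimax rate for the gain.

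Our proofs borrow several ideas. We use exponentiated gradient updates [15], with Catoni's treatment of heavy tails [16] and a variance penalty in the spirit of [17]. Multiplicative weights were applied to graphical models in [18]. Our pilot estimator follows the multistage schemes of [19, 20], with Lepski's rule [21], and our last step is a median-of-means tournament [22]. The lower bound uses the square-root threshold for detecting a sparse signal [23] and the Gaussian mixture calculation of [28].

### Proposed Method

For the true gain, the analysis error is uncorrelated with the analysis increment. We show that for any other inverse covariance, the cross-covariance of these two vectors acts as a gradient for the excess analysis error. Each ensemble member provides an unbiased sample of it. Its $j$th column has small variance unless the observations have a strong influence on state variable $j$, and $r$ observations have limited total influence. We weight the $\ell_1$ penalty accordingly. This produces the term $\sqrt{r\Lambda ds}$, which improves on (1) by a factor of up to $\sqrt d$ when $\Lambda$ is bounded. The same argument gives the sharp dependence on $\Lambda$ when it is not.

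#### Outline

Section 2 states the model and assumptions. Section 3 gives the filter and the two theorems. Section 4 compares it with the filter of [1] on examples, and Section 5 discusses what remains open. All proofs are in the appendix.

## 2 Background

The state follows $x_t=f(x_{t-1})+\text{noise}$ in $\mathbb R^p$, and we observe $y_t=Hx_t+\epsilon_t$ in $\mathbb R^r$, where $p\ge2$ and $1\le r\le p$. The matrix $H$ and the covariance $R\succ0$ of $\epsilon_t$ are known. As in the theorem of [1], we study one analysis step with independent forecast members, and we drop the time index.

Let $P$ be the forecast covariance, $\Theta=P^{-1}$ and $\lambda=\sqrt{\log(p)/n}$. Fix $\beta\ge3$ and $1\le\kappa\le\Lambda$.

**Assumptions.**

- **(A1)** The members $x^1,\dots,x^n$ are i.i.d. with covariance $P$, and $\mathbb E\langle v,x^1-\mathbb Ex^1\rangle^4\le\beta(v^TPv)^2$ for all $v$.
- **(A2)** $\kappa^{-1}I\preceq P\preceq\Lambda I$ and $\max_iP_{ii}\le\kappa$.
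- **(A3)** $HPH^T\preceq\kappa(HH^T+R)$.
- **(A4)** The numbers $d_j=1+\sum_{i\ne j}\min\{1,|\Theta_{ij}|/\lambda\}$ satisfy $\max_jd_j\le d$ and $\sum_jd_j\le s$, where $1\le d\le p\le s\le pd$.

We treat $\kappa$ and $\beta$ as constants and let $\Lambda$ grow. Roughly, $\Lambda$ is the number of state variables that can move together. In the well-conditioned setting of [1] we may take $\Lambda=\kappa$, and then (A3) holds for every $H$ and $R$. For general $\Lambda$, (A3) holds for example when the signal-to-noise ratio is bounded, that is, $HPH^T\preceq\kappa R$.

Condition (A4) is the capped-$\ell_1$ sparsity of [6]. It holds when $\Theta$ has at most $d$ nonzero entries per column and $s$ in total, and it also allows many small entries. Condition (A1) concerns all one-dimensional marginals, whereas [4] needs moments of the coordinates only.

### 2.1 Ensemble Kalman Filter

Write $\Sigma=HPH^T+R$ and $J=H^TR^{-1}H$. The true gain is

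$$K=PH^T\Sigma^{-1}=(\Theta+J)^{-1}H^TR^{-1}.$$

Given an estimate $M$ of $K$, the EnKF replaces each member $x^i$ by $x^i+M(y+\epsilon^i-Hx^i)$, with independent $\epsilon^i\sim N(0,R)$. We measure the error of $M$ by

$$\mathcal E(M)=\|(M-K)\Sigma^{1/2}\|_F^2 .$$

Since $\Sigma\succeq R$, the SSE satisfies $\|M-K\|_F^2\le\|R^{-1}\|\,\mathcal E(M)$.

### 2.2 Bregman Projections

We use the Bregman divergence of the entropy, $\mathrm{KL}(w\|w')=\sum_aw_a\log(w_a/w'_a)$. Let $\mathcal W$ be a nonempty closed convex set of probability vectors, let $\eta>0$, and let $g_1,g_2,\dots$ be vectors. Take $w_1$ to minimize $\mathrm{KL}(w\|\text{uniform})$ over $\mathcal W$, and set

$$w_{t+1}=\arg\min_{w\in\mathcal W}\ \big\{\mathrm{KL}(w\|w_t)+\langle w,\operatorname{arsinh}(\eta g_t)\rangle\big\}.\tag{2}$$

The function $\operatorname{arsinh}$ acts entrywise and limits the effect of outlying members.

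## 3 Observation-Weighted Penalized Ensemble Kalman Filter

Let $\mathcal C$ be the set of positive definite $\Omega$ for which $\Omega^{-1}$ satisfies (A2) and (A3) in place of $P$. It is compact and convex, because matrix inversion is operator convex. It contains $I$ and $\Theta$. For $\Omega\in\mathcal C$ define

$$K_\Omega=(\Omega+J)^{-1}H^TR^{-1},\qquad A_\Omega=K_\Omega H,\qquad N_\Omega=\Omega^{-1}-(\Omega+J)^{-1},$$

$$G(\Omega,z)=(I-A_\Omega)(zz^T-\Omega^{-1})A_\Omega^T,\qquad v_j(\Omega)=48\beta\kappa^5(N_\Omega)_{jj}.$$

The entry $(N_\Omega)_{jj}$ is the variance that the observations remove from variable $j$ under the model $\Omega$. Put $n_0=\lfloor n/6\rfloor$ and $\eta_0=(400\beta\kappa^6)^{-1/2}$.

**Algorithm 1.** *Input: the forecast ensemble, $H$, $R$, $\kappa$, $\beta$, $\Lambda$.* If $n_0<\lceil80\log p\rceil$, set $\tilde K=K_I$ and go to step 5.

1. Form $3n_0$ differences $z=(x^{2i-1}-x^{2i})/\sqrt2$ and split them into three parts of size $n_0$.

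2. From the first part, compute the pilot $\check\Theta$ of Lemma 3, and let $C_0$ be the constant in that lemma. Let $\hat\Omega$ minimize $\max_j\|(\Omega-\check\Theta)e_j\|_1$ over $\mathcal C$. The first candidate gain is $K_{\hat\Omega}$.

3. Consider each $\rho=2^aC_0\lambda$ and each $\eta=2^{a'}\lambda\le\eta_0$, for integers $0\le a\le\lceil2\log_2p\rceil$ and $0\le a'\le\log_2p$. Index probability vectors $w$ by a null symbol $0$ and the triples $(i,j,\pm)$, and set
$$\Omega(w)_{ij}=\check\Theta_{ij}+\rho\,(w_{ij+}-w_{ij-}),\qquad\mathcal W=\{w:\Omega(w)\in\mathcal C\}.$$
If $\mathcal W$ is nonempty, run (2) through the second part $z_1,\dots,z_{n_0}$, with $\Omega_t=\Omega(w_t)$ and
$$g_{t,0}=0,\qquad g_{t,ij\pm}=\pm G(\Omega_t,z_t)_{ij}+\eta\,v_j(\Omega_t).$$
Add $n_0^{-1}\sum_{t\le n_0}K_{\Omega_t}$ to the candidates.

4. Let $\phi(M,z)=\|(I-MH)z\|^2+\operatorname{tr}(MRM^T)$. For candidates $M,M'$, let $\hat\Delta(M,M')$ be the median of means of $\phi(M,z)-\phi(M',z)$ over the third part, using $\lceil80\log p\rceil$ blocks. Let $\tilde K$ be a candidate that minimizes $\max_{M'}\hat\Delta(M,M')$.

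5. Update the ensemble with the gain $\tilde K$.

The term $\eta v_j$ has the same sign for $+$ and $-$. It is therefore an $\ell_1$ penalty on the correction to column $j$.

### 3.1 Implications on the Kalman Gain Matrix

Define

$$\Psi=\min\big\{r\Lambda^2d^2,\ \sqrt{r\Lambda ds},\ s\big\},\qquad\mathcal R=\min\Big\{p,\ \Lambda r,\ \Lambda\Psi\,\frac{\log p}{n}\Big\}.$$

**Theorem 1.** *Assume (A1)–(A4). There is a constant $C$, depending only on $\kappa$ and $\beta$, such that for every $n$, with probability at least $1-p^{-2}$,*

$$\|R^{-1}\|^{-1}\,\|\tilde K-K\|_F^2\ \le\ \mathcal E(\tilde K)\ \le\ C\,\mathcal R.$$

*If $n\le p^2$, then also $\mathbb E\,\mathcal E(\tilde K)\le C\mathcal R$.*

When $\Lambda$ is bounded, this is never worse than (1), and it is of smaller order when $s/d^3\ll r\ll s/d$. The factor $p^{3/m}$ in [1] becomes $\log p$ already with four moments. For bounded $\|R^{-1}\|$, the SSE tends to zero when $n\gg\Lambda\Psi\log p$, and this is compatible with $n\ll p$.

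**Theorem 2.** *There are absolute constants $\kappa_0,d_1$, and for each $\gamma\in(0,1)$ constants $c,p_0>0$, with the following property. Suppose that*

$$p\ge p_0,\qquad\Lambda\ge\kappa\ge\kappa_0,\qquad d_1p\le s\le dp,\qquad\Lambda n\le p^{1-\gamma},\qquad R=I.$$

*Then there is an $r\times p$ matrix $H$, whose nonzero rows are scaled averages over disjoint sets, such that the following hold for every estimator $\hat K$, even one that knows $H$ and all the parameters.*

*(a) The supremum of $\mathbb E\|\hat K-K\|_F^2$ over Gaussian ensembles satisfying (A1)–(A4) is at least $c\mathcal R$.*

*(b) If $\Theta$ is further required to have at most $d$ nonzero entries per column and $s$ in total, the supremum is at least $c\mathcal R/\log p$.*

In this small-ensemble regime, $\mathcal R$ is therefore the minimax order of the SSE for the least favorable observation network, jointly in $p,n,r,d,s$ and $\Lambda$. The product $\Lambda d$ plays the role of the degree. A cluster of $\Lambda$ correlated variables behaves like a single variable with $\Lambda d$ neighbors.

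### 3.2 Implications on the Analysis Ensemble

Suppose the true state $x$ has mean $\mu$ and covariance $P$, and that $x$ and the observation noise are independent of the ensemble. Conditionally on the ensemble,

$$\mathbb E\|x-\mu-\tilde K(y-H\mu)\|^2=\operatorname{tr}\,(\Theta+J)^{-1}+\mathcal E(\tilde K).$$

Theorem 1 thus bounds the excess mean squared analysis error relative to the best linear update. For bounded $\Lambda$ and $s=pd$, the excess per state variable is at most of order $d\sqrt{r/p}\,\log(p)/n$. The bound of [1] corresponds to $d\log(p)/n$. The error from estimating $\mu$ is a separate matter, common to both filters.

### 3.3 Computational Time and Storage Issues

The pilot has closed-form updates and costs $O(np^2\log p)$ operations. Steps 2 and 3 solve $O(n\log^2p)$ convex programs, each with $O(p^2)$ variables. By Schur complements, their constraints are linear matrix inequalities. Our analysis takes these programs to be solved exactly. The method stores $p\times p$ matrices and is more expensive than one graphical lasso fit.

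## 4 Examples

### 4.1 Block Averages

The improvement over [1] is not only a matter of sharper analysis. Let $p=rd$ with $d\ge8$, and split the state into $r$ blocks of size $d$. Let the columns of $V$ be the normalized block indicators. Take a Gaussian ensemble with

$$P=I+VV^T,\qquad H=V^T,\qquad R=I.$$

Then $\kappa=\Lambda=2$ and $s=pd$. The filter of [1] uses the gain $K_\alpha$ formed from the minimizer of

$$-\log\det\Omega+\operatorname{tr}(\Omega\hat P)+\alpha\sum_{i,j}|\Omega_{ij}|,$$

where $\hat P$ is the sample covariance and $\alpha$ is a large multiple of $\lambda$.

**Proposition 1.** *There is an absolute constant $C$ such that, if $C\lambda\le\alpha\le1/(100d)$, then $\|K_\alpha-K\|_F^2\ge\alpha^2s/1296$ with probability at least $1-1/p$.*

On this model the original filter has SSE at least of order $s\log(p)/n$. Algorithm 1 has SSE at most of order $s\log(p)/(n\sqrt d)$. The graphical lasso shrinks all entries of a block in the same direction, and a block average adds up these biases.

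### 4.2 Ensemble Sizes

Take $\Lambda$ bounded, $d=p^{0.4}$, $s=pd$ and $r=p^{0.6}$. For the SSE per observation to vanish, (1) asks for $n\gg p^{0.8}\log p$. Theorem 1 asks for $n\gg p^{0.6}\log p$, and by Theorem 2 the exponent $0.6$ cannot be lowered.

When $d$ is bounded and correlations have long range, the SSE in Theorem 1 is at most of order

$$\Lambda\min\{r\Lambda^2,\ \sqrt{r\Lambda p},\ p\}\,\frac{\log p}{n}.$$

The theorem of [1] does not cover growing $\Lambda$.

## 5 Discussion

The Kalman gain can be estimated more accurately than the standard error bounds for the inverse covariance suggest. A convex procedure achieves this by using the observation operator while it estimates the covariance structure.

The results have several limits. They concern one analysis step with independent members, and do not address the dependence that builds up over many steps. The algorithm needs bounds for $\kappa$, $\beta$ and $\Lambda$, and we have not tested it numerically. For growing $\Lambda$ we do not know whether (A3) can be removed. Theorem 2 concerns a least favorable network, and particular networks may allow smaller errors. For exactly sparse models, the precise logarithmic factor remains open.

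## Appendix

**Definitions and cited results.** The norm $\|\cdot\|$ is the Euclidean or spectral norm, and $\langle A,B\rangle=\operatorname{tr}(A^TB)$. Up to the end of the proof of Theorem 1, $C$ denotes constants depending only on $\kappa$ and $\beta$. We use the following facts.

- **(F1)** If $w$ minimizes $\mathrm{KL}(\cdot\|w')$ over a convex set containing $w^*$, then $\mathrm{KL}(w^*\|w)\le\mathrm{KL}(w^*\|w')$ [24].
- **(F2)** The median of means of $n_0$ i.i.d. variables of variance $\sigma^2$, with $b\le n_0$ equal blocks, is within $\sigma\sqrt{8b/n_0}$ of the mean with probability at least $1-e^{-b/8}$ [22].
- **(F3)** The edges of a bipartite graph of maximum degree at most $D$ can be signed so that its biadjacency matrix has norm at most $2\sqrt D$ [25].
- **(F4)** There are absolute constants $d_0$ and $c_0\in(0,1]$ such that, in every dimension, some symmetric matrix $\mathcal L$ has at most $d_0$ nonzero entries per row (counting the diagonal), satisfies $\mathcal L\mathbf 1=0$, and has its other eigenvalues in $[c_0,1]$. Scaled Laplacians of expanders [26] have this property, and complete graphs cover the finitely many small dimensions.
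- **(F5)** For fixed $p\times p$ matrices $X_a$ and independent random signs $\varepsilon_a$, we have $\mathbb E\|\sum\varepsilon_aX_a\|\le\sqrt{2v\log(2p)}$, where $v=\max\{\|\sum X_aX_a^T\|,\|\sum X_a^TX_a\|\}$ [27].
- **(F6)** If $f_Y$ is the density of $N(0,I+Y)$ and $\|Y\|,\|Y'\|<1$, then $\int f_Yf_{Y'}/f_0=\det(I-YY')^{-1/2}$ [28].

The differences $z$ are i.i.d. and centered, with covariance $P$. Since $\beta\ge3$, they satisfy the moment bound in (A1). By the Cauchy–Schwarz inequality,

$$\mathbb E(a^Tz)^2(b^Tz)^2\le\beta\,(a^TPa)(b^TPb)\quad\text{for all }a,b.\tag{3}$$

Define the convex function

$$L(M)=\|(\Theta+J)^{1/2}(M-K)\Sigma^{1/2}\|_F^2 .$$

By (A2), $\mathcal E(M)\le\Lambda L(M)$.

**Lemma 1.** *Let $\Omega\in\mathcal C$. Then:*

*(i) $L(K_\Omega)=\langle\Omega-\Theta,\ \mathbb E\,G(\Omega,z)\rangle$.*

*(ii) $(N_\Omega)_{jj}\le\kappa$, $\|N_\Omega\|\le\Lambda$, $\operatorname{tr}N_\Omega\le\min\{\kappa p,\Lambda r\}$, and $K_\Omega\Sigma K_\Omega^T\preceq2\kappa^2N_\Omega$.*

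*(iii) $\mathbb E\,G(\Omega,z)_{ij}^2\le v_j(\Omega)$.*

*(iv) $\mathcal E(K_\Omega)\le C\min\{p,\ \Lambda r,\ \Lambda^3r\|\Omega-\Theta\|^2\}$.*

*Proof.* Write $A=A_\Omega$, so that $I-A=(\Omega+J)^{-1}\Omega$. We have $(\Omega+J)K_\Omega=(\Theta+J)K$, $K_\Omega R=(I-A)\Omega^{-1}H^T$ and $K\Sigma=PH^T$. These give

$$(\Theta+J)(K_\Omega-K)=(\Theta-\Omega)K_\Omega,\qquad(K_\Omega-K)\Sigma=-(I-A)(P-\Omega^{-1})H^T.\tag{4}$$

The inner product of the two left sides is $L(K_\Omega)$. That of the two right sides is $\langle\Omega-\Theta,(I-A)(P-\Omega^{-1})A^T\rangle$. This proves (i).

Let $\Sigma_\Omega=H\Omega^{-1}H^T+R$. By the Woodbury identity, $N_\Omega=K_\Omega\Sigma_\Omega K_\Omega^T$. Hence $0\preceq N_\Omega\preceq\Omega^{-1}$, and $N_\Omega$ has rank at most $r$. Moreover,

$$\Sigma\preceq2\kappa(HH^T+R)\preceq2\kappa^2\Sigma_\Omega .$$

This proves (ii).

By (ii), $(Az)_j$ has variance at most $2\kappa^2(N_\Omega)_{jj}$. Therefore $((I-A)z)_i$ has variance at most $2\kappa+4\kappa^3\le6\kappa^3$. The same bounds hold when $z$ has covariance $\Omega^{-1}$. Apply (3) to the random part of $G_{ij}$, and the Cauchy–Schwarz inequality to its constant part. This gives

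$$\mathbb EG_{ij}^2\le(\sqrt\beta+1)^2\,12\kappa^5(N_\Omega)_{jj}\le v_j(\Omega).$$

The first two bounds in (iv) follow from (ii), applied to both $\Omega$ and $\Theta$. The third follows from (ii), the first identity in (4), and $\|(\Theta+J)^{-1}\|\le\Lambda$. ∎

**Lemma 2.** *Run (2) on $m$ coordinates, with adapted square-integrable vectors $g_t$. Let $\mathbb E_t$ denote expectation given the past, and fix $w^*\in\mathcal W$. With probability at least $1-2\delta$,*

$$\sum_{t\le T}\langle w_t-w^*,\mathbb E_tg_t\rangle\le\frac{\log(m/\delta^2)}{\eta}+\frac\eta2\sum_{t\le T}\langle w_t+w^*,\mathbb E_tg_t^2\rangle,$$

*where squares are taken entrywise.*

*Proof.* Put $\psi_t=\operatorname{arsinh}(\eta g_t)$. The vector $w_{t+1}$ is the KL projection of $w_te^{-\psi_t}/\langle w_t,e^{-\psi_t}\rangle$ onto $\mathcal W$. By (F1), $\mathrm{KL}(w^*\|w_1)\le\log m$ and

$$\mathrm{KL}(w^*\|w_{t+1})\le\mathrm{KL}(w^*\|w_t)+\langle w^*,\psi_t\rangle+\log\langle w_t,e^{-\psi_t}\rangle .$$

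Summing over $t$ gives

$$0\le\log m+\sum_t\langle w^*,\psi_t\rangle+\sum_t\log\langle w_t,e^{-\psi_t}\rangle.\tag{5}$$

Now $e^{\pm\operatorname{arsinh}x}=\pm x+\sqrt{1+x^2}\le1\pm x+x^2/2$. Together with convexity of the exponential, this yields

$$\mathbb E_te^{\langle w^*,\psi_t\rangle}\le\exp\big\langle w^*,\ \eta\mathbb E_tg_t+\tfrac12\eta^2\mathbb E_tg_t^2\big\rangle,$$

$$\mathbb E_t\langle w_t,e^{-\psi_t}\rangle\le\exp\big\langle w_t,\ -\eta\mathbb E_tg_t+\tfrac12\eta^2\mathbb E_tg_t^2\big\rangle .$$

Each inequality defines a nonnegative product supermartingale. By Markov's inequality, each sum in (5) exceeds the sum of the corresponding exponents by more than $\log(1/\delta)$ with probability at most $\delta$. Substitute into (5) and divide by $\eta$. ∎

**Lemma 3 (pilot).** *Let $n\ge6$. There is a constant $C_0=C_0(\kappa,\beta)$ such that the matrix $\check\Theta$ constructed below from $n_0$ differences satisfies, with probability at least $1-4p^{-6}$,*

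$$\|(\check\Theta-\Theta)e_j\|_1\le C_0\lambda d_j\quad\text{for all }j.$$

*The matrix $\check\Theta$ need not be symmetric.*

*Proof.* Fix $j$ and put $\theta=\Theta e_j$. Constants $C_2\ge1$ and $C_1=\max\{18,16\kappa^2,8C_2\}$ are fixed below.

*Construction.* For each guess $a\in\{1,2,4,\dots,2^{\lceil\log_2p\rceil}\}$ of $d_j$, put $\lambda_l=2^l\lambda$ and $\rho_l=C_1a\lambda_l$. Let $T$ be the largest integer $l\ge0$ with $\rho_l\lambda_l\le1$, or $T=0$ if there is none. Set $b_T=0$.

For $l=T,\dots,1$, take $n_l=\lfloor n_02^{-l}\rfloor$ fresh differences. Run (2) on the whole simplex indexed by $0$ and the pairs $(i,\pm)$, with $\eta=\lambda_l/(12\beta\kappa^2)$ and

$$u_t=b_l+\rho_l(w_{t,\cdot+}-w_{t,\cdot-}),\qquad g_{t,0}=0,\qquad g_{t,i\pm}=\pm(z_tz_t^Tu_t-e_j)_i.$$

Obtain $b_{l-1}$ by soft thresholding the average $\bar u$ of the $u_t$ at level $\tau=C_2\lambda_l$. Write $b^{(a)}=b_0$.

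Column $j$ of $\check\Theta$ is $b^{(a)}$ for the smallest $a$ such that $\|b^{(a)}-b^{(a')}\|_1\le2C_1\lambda a'$ for all $a'\ge a$.

*Analysis.* Let $a\ge d_j$. We show by downward induction that $\|b_l-\theta\|_1\le\rho_l$.

At most $a$ entries of $\theta$ exceed $\lambda$ in size, and $\|\theta\|\le\kappa$. Hence $\|\theta\|_1\le\lambda a+\kappa\sqrt a$. Since $\rho_T\lambda_T>1/4$, we have $\rho_T\ge\max\{C_1a\lambda,\sqrt{C_1a}/2\}\ge\|\theta\|_1$. This starts the induction.

Suppose the claim holds at a stage $l\ge1$, so that $\theta$ is represented by a point $w^*$ of the simplex. Put $L_t=(u_t-\theta)^TP(u_t-\theta)$. Then $\rho_l\langle w_t-w^*,\mathbb E_tg_t\rangle=L_t$. By (3) and $\theta^TP\theta\le\kappa$, every entry of $\mathbb E_tg_t^2$ is at most $6\beta\kappa^2(1+L_t)$. Lemma 2 with $\delta=p^{-8}2^{-l}$ gives

$$\sum_tL_t\le\frac{C\rho_l\,l\log p}{\lambda_l}+\frac{\rho_l\lambda_l}{2}\sum_t(1+L_t).$$

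The inequality $\rho_l\lambda_l\le1$ lets us absorb the last sum. It also gives $2^l\le n/12\le n_0$, so $n_l\ge n2^{-l}/24$ and $l\log(p)/n_l\le24\lambda_l^2$. By convexity and $P\succeq\kappa^{-1}I$,

$$\|\bar u-\theta\|^2\le C_2\rho_l\lambda_l$$

for a constant $C_2\ge1$ that does not depend on $C_1$.

Soft thresholding is 1-Lipschitz. Splitting $h$ into a part of size at most $\tau$ and a remainder gives

$$|\mathrm{soft}_\tau(\theta_i+h)-\theta_i|\le(|h|-\tau)_++\min\{|\theta_i|,2\tau\}\le\frac{h^2}{4\tau}+2\tau\min\{1,|\theta_i|/\lambda\}.$$

Summing over $i$ gives $\|b_{l-1}-\theta\|_1\le\rho_l/4+2C_2\lambda_la\le\rho_{l-1}$, which completes the induction.

There are $p$ columns and at most $2p$ guesses, so the total failure probability is at most $4p^{-6}$. Outside this event, $\|b^{(a)}-\theta\|_1\le C_1\lambda a$ for all $a\ge d_j$. Let $a_*\le2d_j$ be the smallest such guess. The selected guess is at most $a_*$, and its error is at most $3C_1\lambda a_*$. Take $C_0=6C_1$. ∎

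**Proof of Theorem 1.** By Lemma 1(iv) and convexity, every candidate $M$, as well as $K_I$, satisfies

$$\mathcal E(M)\le C\min\{p,\Lambda r\}.\tag{6}$$

It remains to prove the bound $C\Lambda\lambda^2\Psi$. Note that $\Psi\ge r$. If $n_0<\lceil80\log p\rceil$, then $\lambda$ is bounded below and (6) suffices. Otherwise, condition on the first part of the data and assume the event of Lemma 3.

*Step 1: the first candidate.* Since $\Theta\in\mathcal C$, every column of $\hat\Omega-\Theta$ has $\ell_1$ norm at most $2C_0\lambda d$. This matrix is symmetric, so the same bound holds for its spectral norm. Lemma 1(iv) gives

$$\mathcal E(K_{\hat\Omega})\le C\Lambda\lambda^2\,r\Lambda^2d^2 .$$

*Step 2: the penalized candidates.* Put $\chi=\max\{1,s/(r\Lambda d)\}$, so that $1\le\chi\le p$ and $\min\{\sqrt{r\Lambda ds},s\}=s/\sqrt\chi$. By Step 1 we may assume $\Psi=s/\sqrt\chi\le r\Lambda^2d^2$.

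We claim that $\Psi\ge r\chi$. This is clear if $\chi=1$. Otherwise $\Psi=r\Lambda d\sqrt\chi$ and $\sqrt\chi\le\Lambda d$, which gives the claim. Consequently (6) suffices if $\lambda\sqrt\chi>\eta_0$.

If $\lambda\sqrt\chi\le\eta_0$, the grid contains a pair with

$$C_0\lambda s\le\rho\le2C_0\lambda s,\qquad\tfrac12\lambda\sqrt\chi\le\eta\le\lambda\sqrt\chi .$$

Let $w^*_{ij\pm}$ be the positive and negative parts of $(\Theta-\check\Theta)_{ij}/\rho$, and put the remaining mass on $0$. Then $\Omega(w^*)=\Theta$, so $w^*\in\mathcal W$.

Let $\bar v_t$ have entries $v_j(\Omega_t)$ at $(i,j,\pm)$ and zero at $0$. By Lemma 1(i),

$$\langle w_t-w^*,\mathbb E_tg_t\rangle=L(K_{\Omega_t})/\rho+\eta\langle w_t-w^*,\bar v_t\rangle .$$

By Lemma 1(ii) and the choice of $\eta_0$, we have $\eta\sqrt{v_j}\le\sqrt2-1$. Lemma 1(iii) then gives $\mathbb E_tg_t^2\le2\bar v_t$ entrywise.

Apply Lemma 2 with $\delta=p^{-8}$. The terms $\eta\langle w_t,\bar v_t\rangle$ on the two sides cancel, which is the purpose of the penalty. We are left with

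$$\sum_tL(K_{\Omega_t})\le\frac{C\rho\log p}{\eta}+2\eta\sum_t\rho\langle w^*,\bar v_t\rangle .$$

By Lemmas 3 and 1(ii),

$$\rho\langle w^*,\bar v_t\rangle\le C\lambda\sum_jd_j(N_{\Omega_t})_{jj}\le C\lambda\min\{s,d\Lambda r\}=C\lambda s/\chi .$$

Divide by $n_0$ and use convexity of $L$. The corresponding candidate $M$ satisfies

$$L(M)\le C\big(s\lambda^3/\eta+\eta\lambda s/\chi\big)\le C\lambda^2\Psi .$$

In all cases, then, some candidate $M_*$ has $\mathcal E(M_*)\le C\Lambda\lambda^2\Psi$.

*Step 3: selection.* Condition on the first two parts. For candidates $M,M'$, the variable $\phi(M,z)-\phi(M',z)$ has mean $\mathcal E(M)-\mathcal E(M')$. Up to a constant, it equals

$$\big\langle(M'-M)Hz,\ (2I-MH-M'H)z\big\rangle .$$

By Lemma 1(ii) and convexity, the second vector has covariance of norm at most $C\Lambda$. Expand the inner product in an orthonormal basis of the range of $M-M'$, which has at most $r$ elements. By (3) and the Minkowski and Cauchy–Schwarz inequalities, its standard deviation is at most

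$$C\sqrt{\Lambda r}\,\|(M-M')\Sigma^{1/2}\|_F\le C\sqrt{\Lambda r}\,\big(\mathcal E(M)^{1/2}+\mathcal E(M')^{1/2}\big).$$

There are at most $3p^2$ candidates. By (F2), with probability at least $1-9p^{-6}$, all pairs satisfy

$$\big|\hat\Delta(M,M')-\mathcal E(M)+\mathcal E(M')\big|\le\tfrac12\mathcal E(M)+\tfrac12\mathcal E(M')+\varrho,\qquad\varrho=C\Lambda r\lambda^2 .$$

Therefore

$$\tfrac12\mathcal E(\tilde K)-\tfrac32\mathcal E(M_*)-\varrho\le\hat\Delta(\tilde K,M_*)\le\max_{M'}\hat\Delta(M_*,M')\le\tfrac32\mathcal E(M_*)+\varrho .$$

Hence $\mathcal E(\tilde K)\le6\mathcal E(M_*)+4\varrho\le C\Lambda\lambda^2\Psi$.

The total failure probability is at most $13p^{-6}+2p^{-8}\le p^{-2}$. By (6), the failure event contributes at most $C\Lambda rp^{-2}$ to the expectation. This is at most $C\Lambda\lambda^2\Psi$ when $n\le p^2$. ∎

**Proof of Theorem 2.** Take $\kappa_0=2+2/c_0$ and $d_1=2d_0+6$. Constants now depend only on $\gamma$, and $p$ is large.

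If $r>p/\Lambda$, replace $r$ by $\lfloor p/\Lambda\rfloor$ and pad $H$ with zero rows. For this new value, $\Lambda r\ge p/2$ and $\Psi\ge s/2$, so $\mathcal R$ changes by a factor of at most 2. We may therefore assume $r\le p/\Lambda$, in which case $\mathcal R=\Lambda\min\{r,\lambda^2\Psi\}$.

*Parameters.* Put $\bar d=\Lambda d$, $\ell=\lfloor\Lambda/2\rfloor$, $q=\lfloor p/(2\ell)\rfloor$, and

$$r'=\Big\lceil\frac r{100}\Big\rceil,\qquad d'=\Big\lceil\frac{\min\{\bar d,s/r\}}{100}\Big\rceil,\qquad k=\Big\lceil\frac{\min\{\bar d,\sqrt{s/(r\bar d)}\}}{100}\Big\rceil .$$

Separating the cases $s/r\le\bar d$ and $s/r>\bar d$ shows that $k\le d'$ and $d'k\ge10^{-4}\Psi/r$. Using $\lceil x\rceil\le2x$ whenever $\lceil x\rceil\ge2$, together with $s\le pd$, we also get

$$r'k^2\le p/(50\Lambda)\le q/25,\qquad r'k^2d'\le s/50.\tag{7}$$

If $d'k>n$, lower $k$ toward 1, and then $d'$, in unit steps until $d'k\le n$. Each step at most halves the product, and it preserves (7) and $k\le d'$. With $D=d'k$, $D'=\lceil d'/k\rceil$ and $b=\lceil2d'/\ell\rceil$, we then have

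$$c\min\{\Psi/r,n\}\le D\le n\le2qp^{-\gamma},\qquad D'k\le2d',\qquad d_0+b\le d.\tag{8}$$

*The base model.* Choose disjoint sets of coordinates $S_1,\dots,S_{r'}$ of size $\ell k^2$ and $F_1,\dots,F_q$ of size $\ell$. Let their normalized indicators $v_a$ and $u_i$ be the columns of $V$ and $U$. Let $H$ have rows $v_a^T/\sqrt\ell$, followed by zero rows.

Let $\Theta_0$ be block diagonal, equal to $\mathcal L+I/\ell$ on each of these sets, with $\mathcal L$ from (F4), and equal to the identity elsewhere. Put $P_0=\Theta_0^{-1}$. On $S_a$,

$$P_0=\ell v_av_a^T+Q,\qquad Qv_a=0,\qquad0\preceq Q\preceq c_0^{-1}I,$$

and likewise on each $F_i$. In particular, the diagonal of $P_0$ is at most $1+1/c_0$.

We use the models $\Theta=\Theta_0-B-B^T$, where $B$ is supported on $(\bigcup F_i)\times(\bigcup S_a)$. Put $X=P_0^{1/2}BP_0^{1/2}$. If $\|X\|\le1/2$, then $\frac12\Theta_0\preceq\Theta\preceq\frac32\Theta_0$, and (A2) and (A3) hold. The nonzero columns of the gain form the matrix $P_0^{1/2}\Gamma_XV$, where

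$$\Gamma_X=(I+VV^T-X-X^T)^{-1}.$$

Since $U^TP_0^{1/2}=\sqrt\ell\,U^T$, every $\hat K$ yields an estimator $\hat\tau$ of $\tau(X)=U^T\Gamma_XV$ with

$$\|\hat K-K\|_F^2\ge\ell\,\|\hat\tau-\tau(X)\|_F^2.\tag{9}$$

*Part (a).* Consider bipartite graphs on $[q]\times[r']$ with $m=\lceil r'D/2\rceil$ edges, row degrees at most $D'$ and column degrees at most $D$. Build such a graph one edge at a time. At each step, fewer than $r'/2$ columns and fewer than $q/50$ rows are full, and each column has at most $D\le q/4$ edges. So at least $r'q/4$ edges are available, and there are at least $(r'q/(4m))^m$ graphs.

At most $2^m(2er'q/m)^{m/2}$ of them have $m/2$ or fewer edges outside a given one. Greedy selection therefore gives at least

$$\big(r'q/(128em)\big)^{m/2}\ge p^{\gamma m/4}$$

graphs whose pairwise symmetric differences exceed $m$. By (F3), each has a signed biadjacency matrix $\omega$ with $\|\omega\|\le2\sqrt D$.

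Put $\theta^2=(\gamma/64)\min\{\lambda^2,1/D\}$, $Y=\theta\omega$ and $B=UYV^T/\ell$. Then $X=UYV^T$ and $\|Y\|\le1/4$.

Each nonzero entry of $B$ has size at most $\lambda/(\ell^2k)$. So $B$ adds at most $d'/\ell$ to $d_j$ for $j\in S_a$, and at most $D'k/\ell$ for $j\in F_i$. It adds at most $2mk$ to $\sum_jd_j$. By (7) and (8), (A4) holds.

Block inversion gives $\tau=Y(2I-Y^TY)^{-1}$. Hence $Y=2\tau-\tau Y^TY$ and $\|\tau\|\le1/4$. Subtracting this identity for two models gives

$$\|Y-Y'\|_F\le\tfrac{33}{16}\|\tau-\tau'\|_F+\tfrac18\|Y-Y'\|_F,$$

so that $\|\tau-\tau'\|_F^2\ge\theta^2m/9$.

The Kullback–Leibler divergence of each model's sample from that of the base model is at most

$$n\|X+X^T\|_F^2=2n\theta^2m\le(\gamma m/32)\log p .$$

By Fano's inequality, some model has $\|\hat\tau-\tau\|_F^2\ge\theta^2m/36$ with probability at least $1/2$. By (8) and (9), the risk is at least $c\ell r'D\theta^2\ge c\mathcal R$.

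*Part (b).* We replace each dense block of $B$ by $k$ random entries. Let $\zeta$ be a small absolute constant, and put

$$\epsilon^2=\zeta^4\min\{1/n,\ 1/(D\log p)\}.$$

Since $k^2\le D$, we have $k\epsilon\le\zeta^2$.

*The prior.* Fix $r'D$ pairs $(i,a)$, called slots, with each $a$ in exactly $D$ slots and each $i$ in at most $D'$. A cyclic assignment does this, because $D\le q$ and $r'D\le qD'$. Each slot has $k$ edges $(x_h,y_h)\in F_i\times S_a$, for $h\le k$.

The endpoints $x_h$ are fixed cyclically, so that each coordinate is used at most $b$ times. Split $S_a$ into $k$ cells of size $\ell k$, and let $y_h$ lie in cell $h$. Independently for each cell, draw its $D$ endpoints uniformly among all assignments that use each coordinate at most $b$ times.

Draw $\sigma_{ia}$ independently and uniformly from $\{-1,0,1\}$, and put

$$B=\sum_{(i,a)}\sigma_{ia}B_{ia},\qquad B_{ia}=\epsilon\sum_he_{x_h}e_{y_h}^T .$$

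By (7) and (8), every resulting $\Theta$ is exactly sparse, as required. Given all the other slots, the endpoints $y_h$ of one slot are independent. Each is uniform on the coordinates of its cell that are not yet full, and there are at least $\ell k/2$ of these.

*The size of a slot.* Let $\xi$ be the indicator vector of $\{y_1,\dots,y_k\}$. Put $\varphi_h=P_0^{1/2}e_{x_h}$, so that $\|\varphi_h\|\le C$. Then

$$X_{ia}:=P_0^{1/2}B_{ia}P_0^{1/2}=\epsilon\sum_h\varphi_h\big(v_a/k+Q^{1/2}e_{y_h}\big)^T=\epsilon\,(T_0+\mathcal T\xi).\tag{10}$$

Here $T_0$ is fixed, with $\|T_0\|_F\le C$. The linear map $\mathcal T$ has norm at most $C$ from the Euclidean norm to the Frobenius norm, because the cells are disjoint. In particular,

$$\|X_{ia}\|_F^2\le Ck\epsilon^2\le C\zeta^2\epsilon.\tag{11}$$

The matrix $\sum X_{ia}X_{ia}^T$ is block diagonal over $i$, so its norm is at most $CD'k\epsilon^2\le CD\epsilon^2$. The matrix $\sum X_{ia}^TX_{ia}$ is block diagonal over $a$. For a unit vector $w$ supported on $S_a$, (10) gives

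$$\|X_{ia}w\|^2\le C\epsilon^2\Big(1+k\sum_h(Q^{1/2}w)_{y_h}^2\Big).$$

The sum of this over the $D$ slots of $a$ is at most $C\epsilon^2(D+kb)\le CD\epsilon^2$.

Fix one slot $(i,a)$, and let $X_-$ be $X$ with that slot removed. Apply (F5) conditionally on the endpoints and on the values $|\sigma|$. This gives $\mathbb E\|X_-\|\le C\zeta^2$, so $\|X_-\|\le\zeta$ with probability at least $1/2$. Condition on the other slots and assume this event. By (11), $\|X\|\le1/2$ whatever the remaining slot is.

*A moment inequality.* For a random element $S$ of a Euclidean space and an even integer $j$, put $[S]_j=\|\mathbb ES^{\otimes j}\|^{1/j}$. For independent $S$ and $T$, we have $\mathbb E\langle S,T\rangle^j=\langle\mathbb ES^{\otimes j},\mathbb ET^{\otimes j}\rangle$. Hence

$$\|\langle S,T\rangle\|_{L_j}\le[S]_j[T]_j.\tag{12}$$

Also $[\mathcal TS]_j\le\|\mathcal T\|[S]_j$ and $[S]_j\le\sup\|S\|$. For an independent copy $\xi'$, the overlap $\xi^T\xi'$ is a sum of independent Bernoulli variables with total mean at most 2. Therefore $[\xi]_j^2=\|\xi^T\xi'\|_{L_j}\le Cj$.

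*The slot cannot be detected.* Put $Z=X_{ia}+X_{ia}^T$ and $\Xi=I-X_--X_-^T$. Whiten the data under $\sigma_{ia}=0$. Under $\sigma_{ia}=1$, their covariance is then $I+Y$, where

$$Y=(I-\Xi^{-1/2}Z\Xi^{-1/2})^{-1}-I .$$

By (10) and (11), $\|Y\|_F^2\le C\zeta^2\epsilon$ and $Y=\epsilon(\mathcal T'\xi+W)$. Here $\mathcal T'$ is a fixed linear map of norm at most $C$, and $W$ is a function of $\xi$ with $\|W\|_F\le C$.

Let $Y'$ be an independent copy of $Y$. Applying (12) to the four terms of $\langle Y,Y'\rangle$ gives $\|\langle Y,Y'\rangle\|_{L_j}\le Cj\epsilon^2$ for all even $j$. By (F6) and the series for $\log\det$, the $\chi^2$ divergence between the laws of the sample under $\sigma_{ia}=1$ and $\sigma_{ia}=0$ satisfies

$$1+\chi^2=\mathbb E\det(I-YY')^{-n/2}\le\mathbb E\exp\Big(\tfrac n2\langle Y,Y'\rangle+Cn\|Y\|_F^2\|Y'\|_F^2\Big)\le1+Cn\epsilon^2 .$$

Since $n\epsilon^2\le\zeta^4$, the total variation distance is at most $0.1$ for small $\zeta$.

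*The slot changes the gain.* Let $\tau_0$ and $\tau_1$ be the values of $\tau(X)_{ia}$ when $\sigma_{ia}=0$ and $\sigma_{ia}=1$. The first does not depend on $\xi$. By the resolvent identity,

$$\tau_1-\tau_0=\big\langle Z,\ (\Gamma_{X_-}u_i)(\Gamma_{X_-}v_a)^T\big\rangle+O(\|Z\|^2).$$

The rank-one matrix here equals $\frac12u_iv_a^T+E$, where $E$ does not depend on $\xi$ and $\|E\|_F\le C\zeta$. We have $u_i^TZv_a=\ell\,u_i^TB_{ia}v_a=\epsilon$. By (10) and (12), $\|\langle Z,E\rangle\|_{L_2}\le C\zeta\epsilon$. Together with (11), this shows that $\tau_1-\tau_0\ge\epsilon/4$ with probability at least $0.9$, for small $\zeta$.

It follows that every estimator satisfies

$$\Pr{}_{\sigma_{ia}=0}\big(|\hat\tau_{ia}-\tau_0|\ge\epsilon/8\big)+\Pr{}_{\sigma_{ia}=1}\big(|\hat\tau_{ia}-\tau_1|\ge\epsilon/8\big)\ge0.9-0.1 .$$

Each slot thus contributes at least $c\epsilon^2$ to the prior expectation of $\|\hat\tau-\tau(X)\|_F^2\,\mathbf 1\{\|X\|\le1/2\}$. All models on that event are admissible. Summing over slots and using (8) and (9), the supremum of the risk is at least $c\ell r'D\epsilon^2\ge c\mathcal R/\log p$. ∎

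**Proof of Proposition 1.** By Gaussian concentration and a union bound, $\max_{i,j}|\hat P_{ij}-P_{ij}|\le\alpha/2$ with probability at least $1-1/p$. Assume this event. Let $\tilde P$ be block diagonal, with blocks $\hat P_{aa}+\alpha(2I-\mathbf 1\mathbf 1^T)$.

Within a block, $E=\tilde P-P$ has entries of size at most $3\alpha/2$, so $\tilde P\succ0$. The matrix $\Theta=I-\frac12VV^T$ has absolute row sums at most $3/2$, and its off-diagonal entries within a block equal $-1/(2d)$. The series

$$\tilde P^{-1}-\Theta=\sum_{l\ge1}(-\Theta E)^l\Theta$$

therefore has entries of size at most $7\alpha<1/(2d)$. So on each block, $\tilde P^{-1}$ has sign pattern $2I-\mathbf 1\mathbf 1^T$. Off the blocks, $|\hat P_{ij}|\le\alpha$. These are the optimality conditions of the graphical lasso, and hence its solution is $\tilde P^{-1}$.

The matrix $H\tilde PH^T$ is diagonal, with positive entries

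$$t_a\le2+\alpha d/2+\alpha(2-d)\le2-\alpha d/4 .$$

Thus $HK-HK_\alpha$ is diagonal, with entries $\frac23-\frac{t_a}{1+t_a}\ge\alpha d/36$. Since $\|H\|=1$ and $rd^2=s$, the claim follows. ∎
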